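# Time Reversal Changes the Rate of Quantile SGD: Sharp Bias and Averaging Thresholds under Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged quantile stochastic gradient descent (SGD) is a constant-memory substitute for the sample quantile. Under finite memory the two agree to first order, and the direction of time affects only a bias of the order of the stepsize. We show that this agreement breaks down within short-range dependence, and we determine exactly where. For stochastic approximation whose updates jump across hyperplanes, including quantile regression, β-mixing at rate $k^{-a}$ with $a>1$ gives a worst-case bias of exact order $\eta^{1-1/(2a)}$ at stepsize $\eta$. Geometric mixing gives $\eta\log(1/\eta)$. With stepsizes $t^{-\gamma}$, averaging is efficient for all streams with mixing exponent $a$ if and only if $\gamma>a/(2a-1)$. Below this threshold, direction matters to first order. We construct a stream on which averaged SGD is not root-$n$ consistent, although it is efficient on the reversed stream and the sample median is asymptotically normal on both. No smoothness of joint or transition laws is assumed. The upper bound rests on a small-ball inequality showing that the iterate's own fluctuations smooth the jump.

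## 1 Introduction

Quantile SGD moves a threshold up or down according to the side on which each observation falls. For independent data and stepsizes $t^{-\gamma}$ with any $\gamma\in(1/2,1)$, the average of the thresholds has the limit law of the sample quantile. Online confidence intervals rely on this fact. The sample quantile remains asymptotically normal under mixing at any rate $k^{-a}$ with $a>1$. Does the recursion inherit this property?

Li, Lei and Wu (2026) show that it does under finite memory. When the observations also have smooth conditional densities given the past, they find a bias proportional to the stepsize, whose coefficient can change under time reversal. In their setting first-order behavior is blind to the direction of time, and direction enters at second order.

We show that in general the answer is negative, because the directional term can dominate. The iterate stays in a window of width $\sqrt\eta$ around the target, and observations land in this window with probability of order $\sqrt\eta$. Mixing does not constrain such rare events until the lag $K$ at which the mixing coefficient falls to $\sqrt\eta$. In that time the threshold can travel a distance $\eta K$, which turns out to be the exact worst-case bias.

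**Contributions.**

- *Sharp bias.* In any fixed dimension, for constant or decreasing stepsizes, the bias is $O(\eta^{1-1/(2a)})$ under marginal regularity alone (Theorem 1). This order is attained at every quantile level, with an explicit constant (Theorem 3).
- *Exact threshold for averaging.* A functional central limit theorem holds for $\gamma>a/(2a-1)$ (Theorem 2). It can fail for every other $\gamma$, including the endpoint (Corollary 4).
- *First-order directionality.* A stream and its reversal share all score autocovariances, yet can give different rates of convergence (Corollary 5).

## 2 Related work

**Bias of stochastic approximation.** For smooth updates the bias is of order $\eta$, under independent noise (Dieuleveut et al., 2020) and under Markov noise (Huo et al., 2024). A bias of order $\sqrt\eta$ can arise when the mean field is not differentiable at its root (Zhang and Xie, 2026). In our examples the mean field is exactly linear, so the effect comes from the interaction of jumps with dependence. The closest work is Li et al. (2026), from which we take the recursion, the interaction term and the use of time reversal to expose it.

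**Discontinuous updates under dependence.** Laruelle and Pagès (2012) and Fort et al. (2016) prove almost sure convergence. Chau et al. (2019) obtain $O(\sqrt\eta)$ tracking error under a Lipschitz condition that holds conditionally on the past. Yin et al. (2003) give sufficient conditions for efficiency of averaged sign algorithms. Without conditional smoothness, the usual device is to freeze the iterate for $k$ steps, as in Agarwal and Duchi (2013). Here that bounds the interaction by $\inf_k(\eta k+k^{-a})\asymp\eta^{a/(a+1)}$, which is not sharp for any $a>1$.

**Online inference.** Averaging (Polyak and Juditsky, 1992) and random scaling (Lee et al., 2022) have been developed for quantile regression with independent data (Lee et al., 2025), as has constant-step inference (Wei et al., 2026). Liu et al. (2023) treat φ-mixing data by changing the algorithm to use growing mini-batches. For their recommended tuning, their sufficient condition is a mixing exponent above 16. Theorem 2 concerns the unmodified recursion and covers every exponent above 1.

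**Mixing techniques.** Sums of the form $\sum_k\min\{r,\beta(k)\}$, and counterexamples with long holding times, are familiar from Doukhan et al. (1994) and Rio (2017). Our comparison of Gaussian smoothings at successive bandwidths is in the spirit of inductive Berry–Esseen arguments such as Bolthausen (1982).

## 3 Setting and assumptions

Let $(Z_t)_{t\in\mathbb Z}$ be strictly stationary with values in a Polish space, and let $\mathcal F_t=\sigma(Z_s:s\le t)$. For a compact convex set $\Theta\subset\mathbb R^d$ and a deterministic $\theta_0\in\Theta$, consider
$$\theta_t=\Pi_\Theta\{\theta_{t-1}-\eta_tg(\theta_{t-1},Z_t)\},\qquad \bar\theta_n=\frac1n\sum_{t=1}^n\theta_t. \tag{1}$$

The stepsizes are either *decreasing*, $\eta_t=ct^{-\gamma}$ with $c>0$ and $0<\gamma<1$, or *constant*, $\eta_t=\eta$. A statement holds at *late* times if it holds for $t\ge t_0$ in the first case, and for $\eta\le\eta_0$ and $t\ge t_0(\eta)$ in the second. Constants implied by $\lesssim$ never depend on $t$, $n$ or $\eta$. We write $\bar g(\theta)=\mathbb Eg(\theta,Z_0)$, and $\mathsf N$ is a standard normal variable with density $\phi$.

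**Assumption 1 (Mixing).** For some $a>1$, the β-mixing coefficient between $\mathcal F_0$ and $\sigma(Z_s:s\ge k)$ satisfies $\beta(k)\lesssim k^{-a}$.

**Assumption 2 (Jumps).** We have $|g|\le1$. For each $z$, the map $g(\cdot,z)$ is locally constant off a union of boundedly many hyperplanes, depending measurably on $z$. The distance $\rho(\theta,z)$ from $\theta$ to this union satisfies $\mathbb P\{\rho(\theta,Z_0)\le r\}\lesssim r$ for all $\theta\in\mathbb R^d$ and $r>0$.

**Assumption 3 (Drift and nondegeneracy).** There are an interior point $\theta^\star$, a matrix $A$ and $\mu>0$ such that, on $\Theta$,
$$(\theta-\theta^\star)^\top\bar g(\theta)\ge\mu|\theta-\theta^\star|^2,\qquad \bar g(\theta)=A(\theta-\theta^\star)+O(|\theta-\theta^\star|^2).$$
The target scores $\psi_t=g(\theta^\star,Z_t)$ have positive definite long-run covariance $\Omega=\sum_{k\in\mathbb Z}\mathbb E\psi_0\psi_k^\top$.

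Quantile regression has $z=(x,y)$ and $g(\theta,z)=x\{\mathbf 1(y\le x^\top\theta)-\tau\}$. Suppose that $|X_0|\le1$, that the density of $Y_0$ given $X_0$ is bounded and uniformly Lipschitz near $X_0^\top\theta^\star$, and that the Hessian $A$ is positive definite. Then Assumption 2 holds, and the drift condition follows from convexity. Quantile SGD is the case $x\equiv1$. Nothing is assumed about densities given the past, so repeated values, such as those produced by Metropolis rejections, are allowed.

## 4 Bias and averaging under mixing

Throughout, put
$$\nu=1-\frac1{2a},\qquad \gamma_a=\frac1{2\nu}=\frac a{2a-1}.$$

**Theorem 1 (Bias).** *Under Assumptions 1–3, at late times,*
$$\mathbb E|\theta_t-\theta^\star|^2\lesssim\eta_t,\qquad |\mathbb E\theta_t-\theta^\star|\lesssim\eta_t^{\nu}.$$
*If $\beta(k)$ decays geometrically, then $|\mathbb E\theta_t-\theta^\star|\lesssim\eta_t\log(1/\eta_t)$.*

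**Theorem 2 (Efficient averaging).** *Under Assumptions 1–3, with decreasing stepsizes and $\gamma>\gamma_a$,*
$$\max_{k\le n}\Big|\sum_{t\le k}(\theta_t-\theta^\star)+A^{-1}\sum_{t\le k}\psi_t\Big|=o_{\mathbb P}(\sqrt n).$$
*Hence $n^{-1/2}\sum_{t\le nu}(\theta_t-\theta^\star)$, $0\le u\le1$, converges weakly to a Brownian motion, and*
$$\sqrt n(\bar\theta_n-\theta^\star)\Rightarrow N(0,A^{-1}\Omega A^{-\top}). \tag{2}$$

We call averaging *efficient* when (2) holds, since (2) is the limit law of the offline estimator. By the continuous mapping theorem, Theorem 2 also validates the constant-memory random-scaling intervals of Lee et al. (2022) for all these streams.

**Mechanism.** Put $H=g-\bar g$. The bias is driven by the interaction $\mathbb EH(\theta_{t-1},Z_t)$. If $g$ were Lipschitz in $\theta$, lag $k$ would contribute $O(\eta\beta(k))$ and the total would be $O(\eta)$.

A jump is not Lipschitz, but averaging over the remote past smooths it at bandwidth $\sqrt\eta$. The smoothed jump has slope $\eta^{-1/2}$ on an event of probability $\sqrt\eta$. This suggests the total
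$$\eta\sum_{k\ge1}\min\{1,\beta(k)/\sqrt\eta\}\lesssim\eta^\nu.$$

A proof needs two further steps. The law of the iterate must be spread out at the scale $\eta^\nu$, far below its standard deviation (Proposition 8). The remote past must also be separated from the present by a gap, during which the iterate could move much more than $\eta^\nu$ (Proposition 9).

## 5 Sharpness and time reversal

We now take scalar quantile SGD, with $g(q,x)=\mathbf 1(x\le q)-\tau$ and $\Theta=[-\frac12,\frac12]$. We write $q_t$ for the iterate and $X_t$ for the data. On $0<|x|\le1$, define a holding time in one of two ways:
$$\text{(i)}\quad T(x)=\lceil|x|^{-1/a}\rceil,\qquad\qquad\text{(ii)}\quad T(x)=\lceil\log(e/|x|)\rceil.$$

Fix a small $\varepsilon>0$. The stream is the stationary concatenation of independent blocks of two kinds.

- With sub-probability density $\varepsilon/T(x)$ on $[-1,1]$, a block has type $x$. It consists of a *ramp* of $T(x)$ independent uniform draws from $[2,3]$, followed by a *plateau* of $T(x)$ copies of $x$.
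- Otherwise the block is a single observation. It is uniform on $[-3,-2]$ with probability $\pi$, and uniform on $[2,3]$ otherwise.

Let $L$ be the block length, and put $\bar L=\mathbb EL\le1+4\varepsilon$, $h=\varepsilon/\bar L$ and $\pi=(\tau-h)/(1-4h)$. We take $\varepsilon<1/4$ small enough that $0<\pi<1$. The marginal density is bounded and equals $h$ on $[-1,1]$, and the $\tau$-quantile is $0$.

In the reversed stream, each plateau precedes its ramp. The two directions have the same marginal law and the same score autocovariances. Set
$$\kappa^{\to}=2\tau-\tfrac12,\qquad \kappa^{\leftarrow}=\tau-\tfrac12,\qquad\sigma^2=\frac{\Omega}{2h}.$$
With $\kappa$ the coefficient of the direction being processed, define
$$\text{(i)}\quad b_n=\frac1n\sum_{t\le n}\eta_t^\nu,\quad B=\kappa\,\mathbb E|\sigma\mathsf N|^{-1/a};\qquad\text{(ii)}\quad b_n=\frac1n\sum_{t\le n}\eta_t\log\frac1{\eta_t},\quad B=\frac\kappa2.$$

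**Theorem 3 (Signed expansion).** *Both directions satisfy Assumptions 1–3, with exponent $a$ in case (i) and geometric mixing in case (ii). For constant stepsizes,*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\big|\mathbb E\bar q_n/b_n+B\big|=0.$$
*For decreasing stepsizes, $\mathbb E\bar q_n/b_n\to-B$ and*
$$\bar q_n=-\frac1{hn}\sum_{t\le n}\psi_t-Bb_n+o_{\mathbb P}(b_n+n^{-1/2}). \tag{3}$$
*In case (i) with $\kappa=0$, the remainder in (3) is $o_{\mathbb P}(n^{-1/2})$ whenever $\gamma>\gamma_a':=\max\{\frac12,\frac{a+1}{3a-1}\}$.*

Since $\kappa^\to-\kappa^\leftarrow=\tau$, at least one direction has $B\ne0$. Both bias bounds in Theorem 1 are therefore sharp at every quantile level. For $1/4<\tau<1/2$, reversal changes the sign of the leading bias.

**Corollary 4 (Exact threshold).** *Fix $a>1$ and $\tau,\gamma\in(0,1)$. Averaged quantile SGD satisfies (2) for every stream obeying Assumptions 1–3 if and only if $\gamma>a/(2a-1)$.*

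*Proof.* Sufficiency is Theorem 2. For necessity, take case (i) in a direction with $B\neq0$, and note that $b_n\sim c^\nu n^{-\gamma\nu}/(1-\gamma\nu)$. If $\gamma<\gamma_a$, then (3) gives $\sqrt n|\bar q_n|\to\infty$ in probability. If $\gamma=\gamma_a$, it gives $\sqrt n\bar q_n\Rightarrow N(-2c^\nu B,\Omega/h^2)$. ∎

We have $\gamma_a'<\gamma_a$ for every $a>1$, because $\gamma_a>1/2$ and $a(3a-1)-(a+1)(2a-1)=(a-1)^2$. At the median, $\kappa^\leftarrow=0$ and $\kappa^\to=1/2$, so Theorem 3 yields the following.

**Corollary 5 (Reversal changes the rate).** *Take case (i) with $\tau=1/2$ and $\gamma_a'<\gamma<\gamma_a$. Then*
$$\sqrt n\,\bar q_n^{\leftarrow}\Rightarrow N(0,\Omega/h^2),\qquad n^{\gamma\nu}\,\bar q_n^{\to}\xrightarrow{\ \mathbb P\ }-\frac{c^\nu\,\mathbb E|\sigma\mathsf N|^{-1/a}}{2(1-\gamma\nu)},\qquad\text{where }\gamma\nu<\tfrac12.$$

For example, take $a=3$ and $\gamma=.55$. The reversed stream gives the efficient root-$n$ limit, while the forward error has exact order $n^{-11/24}$. A Wald interval using the true asymptotic variance has asymptotically nominal coverage in one direction, and coverage tending to zero in the other.

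The sample median has the same law in both directions for every $n$. Its root-$n$ limit is $N(0,\Omega/h^2)$. This follows from the delta method and the empirical central limit theorem, which holds for continuous marginals and strong mixing at rate $k^{-a}$, $a>1$ (Rio, 2017, Theorem 7.2).

## 6 Discussion

For discontinuous updates, the admissible stepsizes depend on the mixing rate. For $\gamma>1/2$, efficiency is guaranteed exactly when $a>\gamma/(2\gamma-1)$. Thus $\gamma=3/4$ needs $a>3/2$, $\gamma=2/3$ needs $a>2$, and $\gamma=.505$ needs $a>50.5$. No $\gamma<1$ works for all streams with summable mixing coefficients. The usual two-gain extrapolation does not remove the problem: by (3), in case (i) the combination $2\bar q_n(c/2)-\bar q_n(c)$ retains the term $-(2^{1-\nu}-1)Bb_n$.

These are worst-case statements, and particular streams can behave better. Our upper bounds use bounded updates, a compact projection set and β-mixing. We leave open whether the same threshold holds under strong mixing.

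## References

Agarwal, A. and Duchi, J. C. (2013). The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory* 59.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.

Chau, H. N., Kumar, C., Rásonyi, M. and Sabanis, S. (2019). On fixed gain recursive estimators with discontinuity in the parameters. *ESAIM Probab. Stat.* 23.

Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30.

Fort, G., Moulines, E., Schreck, A. and Vihola, M. (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* 54.

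Huo, D., Zhang, Y., Chen, Y. and Xie, Q. (2024). The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. *NeurIPS*.

Laruelle, S. and Pagès, G. (2012). Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods Appl.* 18.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI*.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2025). Fast inference for quantile regression with tens of millions of observations. *J. Econometrics*.

Li, X., Lei, Q. and Wu, W. B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

Liu, R., Chen, X. and Shang, Z. (2023, revised 2026). Statistical inference with stochastic gradient methods under φ-mixing data. arXiv:2302.12717.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

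Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Wei, Z., Li, J., Wang, L. and Wu, W. B. (2026). Finite-sample distribution theory and efficient large-scale inference for online quantile regression. arXiv:2610.05869.

Yin, G., Krishnamurthy, V. and Ion, C. (2003). Iterate-averaging sign algorithms for adaptive filtering with applications to blind multiuser detection. *IEEE Trans. Inform. Theory* 49.

Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.

---

## Roadmap and notation

Appendix A collects tools and bounds the second moment. Appendix B proves the small-ball inequality. Appendix C bounds the interaction and proves Theorems 1 and 2. Appendix D proves Theorem 3.

We translate so that $\theta^\star=0$. The letter $\delta$ denotes a positive exponent that depends only on $a$ and may change between occurrences. At a late time $t$, write
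$$\eta=\eta_t,\qquad K=\lceil\eta^{-1/(2a)}\rceil,\qquad m=\lceil K^{2-1/a}\rceil.$$
Since $2-1/a-a=-(a-1)^2/a<0$,
$$\eta K\asymp\eta^\nu,\quad\beta(K)\lesssim K^{-a}\le\sqrt\eta,\quad\beta(m)\lesssim\eta K,\quad (m/K^2)^a\lesssim1/K,\quad m\sqrt\eta\lesssim\eta^\delta. \tag{4}$$
Also $\eta\le\eta_{t-j}\le\eta(1+j\eta)\le2\eta$ for $0\le j\le1/\eta$, and $\eta_{t+j}\ge\eta(1-j\eta)$ for $j\ge0$.

## A Tools and the second moment

### A.1 Standard estimates

**Decoupling.** Let $U$ be $\mathcal F_s$-measurable, let $V$ be a function of $(Z_j)_{j\ge s+k}$, and let $V'$ be a copy of $V$ independent of $U$. The definition of $\beta$ gives
$$|\mathbb EF(U,V)-\mathbb EF(U,V')|\le2\|F\|_\infty\beta(k). \tag{5}$$
In particular, $\operatorname{Var}\sum_jf_j(Z_j)\lesssim\sum_j\|f_j\|_\infty^2$.

**Maximal inequality.** Consider centered variables bounded by one, with strong mixing coefficients $\alpha(k)$ and partial sums $S_k$. For $p>2$, Rio (2017, Theorem 6.3) gives
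$$\mathbb E\max_{k\le n}|S_k|^p\lesssim\Big\{n\sum_{k\ge0}\alpha(k)\Big\}^{p/2}+n\sum_{k\le n}(k+1)^{p-2}\alpha(k).$$
Taking $p=2a$ and using $\alpha\lesssim\beta$, we obtain
$$\Big\|\max_{k\le n}\Big|\sum_{j\le k}\{f_j(Z_j)-\mathbb Ef_j(Z_j)\}\Big|\Big\|_{2a}\lesssim\sqrt n\,\max_j\|f_j\|_\infty. \tag{6}$$

**Invariance principle.** Bounded centered stationary sequences with summable strong mixing coefficients satisfy Donsker's theorem (Doukhan et al., 1994). This applies to $(\psi_t)$.

**Recursion comparison.** Let $w_t$ be a positive power of $\eta_t$, or $\eta_t\log(1/\eta_t)$. Suppose a bounded nonnegative sequence satisfies $u_t\le(1-c'\eta_t)u_{t-1}+C\eta_tw_t$ at late times, with $c'>0$. Then $u_t\lesssim w_t$ at late times. To see this, divide by $w_t$ and use $w_{t-1}/w_t=1+o(\eta_t)$.

**Crossings.** Assumption 2 gives $|g(\theta,z)-g(\theta',z)|\le2\cdot\mathbf 1\{\rho(\theta,z)\le|\theta-\theta'|\}$. Hence $\bar g$ is Lipschitz, and
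$$|H(\theta,z)-H(\theta',z)|\lesssim\mathbf 1\{\rho(\theta,z)\le|\theta-\theta'|\}+|\theta-\theta'|. \tag{7}$$
Let $t-1/\eta\le s<s'\le t$, and suppose $|\theta_j|\le R$ for $s\le j<s'$. If $R$ is small, the projection is inactive and
$$\Big|\theta_{s'}-\theta_s+\sum_{j=s+1}^{s'}\eta_j\psi_j\Big|\le4\eta\,\#\{s<j\le s':\rho(0,Z_j)\le R\}. \tag{8}$$

**Decomposition.** Put $\Xi(\theta,z)=H(\theta,z)-H(0,z)$ and $\Xi_t=\Xi(\theta_{t-1},Z_t)$. Then
$$\theta_t=\theta_{t-1}-\eta_t(A\theta_{t-1}+\psi_t+\Xi_t+\Lambda_t), \tag{9}$$
where $|\Lambda_t|\lesssim|\theta_{t-1}|^2$ at late times. The term $\Lambda_t$ includes the projection, which changes an update by at most $\eta_t$ and acts only when $|\theta_{t-1}|$ exceeds a fixed constant. Assumption 3 also gives $\|I-\eta A\|\le1-\mu\eta/2$ for small $\eta$.

### A.2 The second moment

**Lemma 6.** *At late times, $\mathbb E|\theta_t|^2\lesssim\eta_t$.*

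*Proof.* By nonexpansiveness of the projection and the drift condition,
$$\mathbb E|\theta_t|^2\le(1-2\mu\eta)\mathbb E|\theta_{t-1}|^2-2\eta\,\mathbb E\theta_{t-1}^\top(\psi_t+\Xi_t)+\eta^2. \tag{10}$$
Write $\theta_{t-1}$ as $\theta_{t-\lfloor1/\eta\rfloor}$ plus the subsequent increments. Applying (5) to each term gives
$$|\mathbb E\theta_{t-1}^\top\psi_t|\lesssim\beta(\lfloor1/\eta\rfloor)+\eta\sum_j\beta(j)\lesssim\eta.$$

For $\Xi_t$, we adapt the lag to the size of the iterate. Let $r_i=2^i\sqrt\eta$. Take a partition of unity $(\chi_i)_{i\ge0}$ with Lipschitz constants $O(1/r_i)$, supported in $S_0=\{|\theta|\le2r_0\}$ and in $S_i=\{r_i/2\le|\theta|\le2r_i\}$ for $i\ge1$. Only indices with $r_i\lesssim1$ matter.

Fix a small $\epsilon\le1/16$, and put
$$k_i=\lceil\epsilon r_i/\eta\rceil\le1/\eta,\qquad \theta^\circ=\theta_{t-k_i},\qquad F_i(\theta,z)=\chi_i(\theta)\,\theta^\top\Xi(\theta,z).$$
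Then $|\theta_{t-1}-\theta^\circ|\le2\epsilon r_i$. Let $E_i$ be the event that $\theta^\circ$ is within $r_i/8$ of $S_i$. By (7),
$$|F_i(\theta_{t-1},Z_t)-F_i(\theta^\circ,Z_t)|\lesssim\mathbf 1_{E_i}\big[r_i\mathbf 1\{\rho(\theta^\circ,Z_t)\le2\epsilon r_i\}+\epsilon r_i\mathbf 1\{\rho(0,Z_t)\le3r_i\}+\epsilon r_i^2\big].$$
Since $\mathbb EF_i(\theta,Z_0)=0$ for fixed $\theta$, (5) and Assumption 2 give
$$|\mathbb EF_i(\theta_{t-1},Z_t)|\lesssim\epsilon r_i^2\,\mathbb P(E_i)+r_i\beta(k_i).$$

For $i\ge1$, the event $E_i$ implies $r_i/4\le|\theta_{t-1}|\le3r_i$. Therefore $\sum_ir_i^2\mathbb P(E_i)\lesssim\eta+\mathbb E|\theta_{t-1}|^2$. Moreover $\sum_ir_i\beta(k_i)\lesssim\epsilon^{-a}\eta^a\sum_ir_i^{1-a}\lesssim\epsilon^{-a}\eta$. For small enough $\epsilon$, (10) becomes $\mathbb E|\theta_t|^2\le(1-\mu\eta)\mathbb E|\theta_{t-1}|^2+C\eta^2$. Recursion comparison finishes the proof. ∎

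## B A small-ball inequality for the iterate

Fix a unit vector $u$ and put $\omega^2=u^\top\Omega u$. All bounds in this appendix are uniform in $u$, because $\Omega$ is positive definite.

**Lemma 7.** *If $f$ and its first three derivatives are bounded by a fixed constant, then*
$$\Big|\mathbb Ef\Big(n^{-1/2}\sum_{j\le n}u^\top\psi_j\Big)-\mathbb Ef(\omega\mathsf N)\Big|\lesssim n^{-\delta}.$$

*Proof.* We use Bernstein's blocking argument. Alternate long blocks of length $l=\lfloor n^{1/2-\epsilon}\rfloor$ with short blocks of length $\lfloor n^{1/2-2\epsilon}\rfloor$. Discarding the $O(n^{1-\epsilon})$ indices outside complete long blocks costs $O(n^{-\epsilon/2})$. By (5), making the long blocks independent costs $O(n^{1/2+\epsilon-a(1/2-2\epsilon)})$. This is a negative power of $n$ for small $\epsilon$, since $a>1$.

Each block sum is bounded by $l$ and has variance $l\{\omega^2+O(l^{-\delta})\}$. Its third absolute moment is therefore $O(l^2)$. Lindeberg replacement costs $O(l/\sqrt n)$, and correcting the variance costs $O(l^{-\delta})$. ∎

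**Proposition 8 (Small balls).** *At late times, for all $y\in\mathbb R$ and $r>0$,*
$$\mathbb P(|u^\top\theta_t-y|\le r)\lesssim(r+\eta K)/\sqrt\eta.$$
*Consequently $\mathbb P\{\rho(\theta_t+v,z)\le r\}\lesssim(r+\eta K)/\sqrt\eta$ for all deterministic $v$ and $z$.*

*Proof.* We move backward in time and double a smoothing bandwidth at each stage. Put $k_i=2^iK$, $p_i=k_i\sqrt\eta$, $s_0=t$ and $s_{i+1}=s_i-3k_i^2$, and define
$$M_i=\sup_y\mathbb E\,\phi\Big(\frac{u^\top\theta_{s_i}-y}{\eta k_i\omega}\Big).$$
It suffices to show $M_0\lesssim p_0$. Fix a small constant $p_*\le1/2$, and consider a stage with $p_i\le p_*$. Abbreviate $k=k_i$, $p=p_i$, $s=s_{i+1}$ and $s'=s_i$. Since $t-s\le4k^2\le1/\eta$, we have $|\eta_j/\eta-1|\le4p^2$ for $s\le j\le t$.

*Localization.* Let $R=\sqrt\eta\,p^{-2/3}=p^{1/3}/k$. Since $p\ge\sqrt\eta$, we have $R\le\eta^{1/6}$. Let $N$ count the indices $s<j\le s'$ with $\rho(0,Z_j)\le R$. Then
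$$\mathbb EN\lesssim k^2R,\qquad\operatorname{Var}N\lesssim k^2\sum_{j\ge0}\min\{R,(j+1)^{-a}\}\lesssim k^2R^{1-1/a}.$$
It follows that $\|N\|_2\lesssim kp^\delta$, and that $4\eta\,\mathbb EN\le Cp^2R\le R/6$ for small $p_*$.

Let $\mathcal G$ be the event that each of
$$|\theta_s|,\qquad\max_{s<l\le s'}\Big|\sum_{j=s+1}^l\eta_j\psi_j\Big|,\qquad4\eta N$$
is at most $R/3$. Lemma 6, (6) and Chebyshev's inequality give $\mathbb P(\mathcal G^c)\lesssim\eta/R^2=p^{4/3}$. On $\mathcal G$, induction with (8) shows that $|\theta_j|\le R$ throughout $[s,s']$.

*Separation.* Let $N'\le N$ be the same count restricted to $j\ge s+K$, and put
$$\xi=-\frac1{\eta k\omega}\sum_{j=s+K}^{s'}\eta_ju^\top\psi_j,\qquad\zeta=\frac{2K+4N'}{k\omega}.$$
On $\mathcal G$, (8) gives $|u^\top(\theta_{s'}-\theta_s)/(\eta k\omega)-\xi|\le\zeta$. The pair $(\xi,\zeta)$ is separated from $\theta_s$ by lag $K$. Define
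$$\Psi(x)=\mathbb E\sup_{|v|\le\zeta}\phi(x+\xi+v),\qquad U=\frac{u^\top\theta_s-y}{\eta k\omega}.$$
By (5) and (4),
$$\mathbb E\,\phi\Big(\frac{u^\top\theta_{s'}-y}{\eta k\omega}\Big)\le\mathbb E\Psi(U)+C(\sqrt\eta+p^{4/3}). \tag{11}$$

*Comparison of bandwidths.* Put $\Delta_i=K/k+k^{-\delta}+p^\delta$. Then $\|\zeta\|_2\lesssim\Delta_i$, and $\xi$ differs from $-(k\omega)^{-1}\sum_{j=s+1}^{s'}u^\top\psi_j$ by $O(K/k+p^2)$ in $L^2$. The last sum has $3k^2$ terms, and $\mathbb E\phi(x+\sqrt3\mathsf N)=\frac12\phi(x/2)$. Lemma 7 therefore gives $\Psi(x)\le\frac12\phi(x/2)+C\Delta_i$.

Since $\|\xi\|_2+\|\zeta\|_2\lesssim1$, Chebyshev's inequality also gives $\Psi(x)\lesssim(1+x^2)^{-1}$. Thus
$$\Psi(x)\le\tfrac12\phi(x/2)+C\min\{\Delta_i,(1+x^2)^{-1}\}.$$
By the definition of $M_{i+1}$, we have $\mathbb E\phi(U/2)\le M_{i+1}$, and $U$ falls in any unit interval with probability $O(M_{i+1})$. Summing over unit intervals gives $\mathbb E\Psi(U)\le(\frac12+C\sqrt{\Delta_i})M_{i+1}$. Dividing (11) by $p_i=p_{i+1}/2$, we obtain
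$$\frac{M_i}{p_i}\le\big(1+C\sqrt{\Delta_i}\big)\frac{M_{i+1}}{p_{i+1}}+C\big(k_i^{-1}+p_i^{1/3}\big).$$

Over the stages with $p_i\le p_*$, the sums of $\sqrt{\Delta_i}$, $k_i^{-1}$ and $p_i^{1/3}$ are dominated by bounded geometric series. At the first index with $p_i>p_*$, we have $M_i/p_i\le1/p_*$. Iterating gives $M_0\lesssim p_0$. ∎

## C The interaction and the upper bounds

### C.1 Smoothing by the remote past

**Proposition 9 (Interaction).** *At late times, $\mathbb E\big|\mathbb E\{H(\theta_{t-1},Z_t)\mid\mathcal F_{t-2m}\}\big|\lesssim\eta K$.*

*Proof.* Put $s=t-2m$. Call the indices $s<j<t-m$ the *gap*, and the indices $t-m\le j<t$ the *recent block*. Define
$$v_k=-\sum_{j=t-m}^{t-k}\eta_j\psi_j,\qquad Q_k(v,z)=\mathbb P\{\rho(\theta_s+v,z)\le27\eta k\},$$
with $v_k=0$ for $k>m$. For $k\ge K$, Proposition 8 gives $\|Q_k\|_\infty\lesssim k\sqrt\eta$. Assumption 2 gives $\mathbb EQ_k(v,Z_0)\lesssim\eta k$ for each fixed $v$. Hence, for any $E\in\mathcal F_{t-k}$, (5) yields
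$$\mathbb E\{\mathbf 1_EQ_k(v_k,Z_t)\}\lesssim\eta k\,\mathbb P(E)+\sqrt\eta\,k^{1-a}. \tag{12}$$
Below, $k$ ranges over $K,2K,4K,\dots$, so that
$$\sum_k\sqrt\eta\,k^{1-a}\lesssim\sqrt\eta\,K^{1-a}\le\eta K. \tag{13}$$

*Step 1: replacing the iterate by $\theta_s+v_1$.* Let $N_{\rm gap}$ and $N$ count the indices with $\rho(0,Z_j)\le2K\sqrt\eta$ in the gap and in the recent block, respectively. By (4), both have mean $O(mK\sqrt\eta)=o(K)$. Define
$$\mathcal A=\Big\{|\theta_s|\le K\sqrt\eta,\ \ \Big|\sum_{j\in\rm gap}\eta_j\psi_j\Big|\le\eta K,\ \ N_{\rm gap}\le K\Big\}\in\mathcal F_{t-m}.$$
Lemma 6, (6) and (4) give $\mathbb P(\mathcal A^c)\lesssim K^{-2}+(m/K^2)^a\lesssim1/K$.

Write $D=|H(\theta_{t-1},Z_t)-H(\theta_s+v_1,Z_t)|$. Both arguments are within $4\eta m$ of $\theta_s$. So (7) and (5) give
$$\mathbb E(D\mathbf 1_{\mathcal A^c})\lesssim\eta m\,\mathbb P(\mathcal A^c)+\beta(m)\lesssim\eta K.$$

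On $\mathcal A$, the iterates between $s$ and $t$ have norm at most $K\sqrt\eta+4\eta m\le2K\sqrt\eta$. Then (8) gives $|\theta_{t-1}-\theta_s-v_1|\le5\eta(K+N)$, and therefore
$$\mathbb E(D\mathbf 1_{\mathcal A})\lesssim\eta K+\mathbb P\{\rho(\theta_s+v_1,Z_t)\le5\eta(K+N)\}.$$
In this probability, replace $\theta_s$ by an independent copy $\tilde\theta$. The cost is $O(\beta(m))$, since $(v_1,N,Z_t)$ depends only on $Z_{t-m},\dots,Z_t$.

Now split according to $N\le4K$, or $2k<N\le4k$ for $k\ge2K$. When $N\le4k$, the event in question implies $\rho(\tilde\theta+v_k,Z_t)\le27\eta k$. When $N>2k$, more than $k$ of the counted indices satisfy $j\le t-k$. This last event lies in $\mathcal F_{t-k}$ and has probability at most $\mathbb P(N>k)$. By (12) and (13), the probability is at most a constant times
$$\eta K+\eta\sum_kk\,\mathbb P(N>k)\lesssim\eta(K+\mathbb EN)\lesssim\eta K.$$
Thus $\mathbb ED\lesssim\eta K$.

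*Step 2: integrating out $\theta_s$.* Let $W$ be an $\mathcal F_s$-measurable vector with $|W|\le1$, and put $\tilde H(v,z)=\mathbb E\{W^\top H(\theta_s+v,z)\}$. Then $\mathbb E\tilde H(v,Z_0)=0$ for each fixed $v$, and (5) gives
$$\mathbb E\{W^\top H(\theta_s+v_1,Z_t)\}=\mathbb E\tilde H(v_1,Z_t)+O(\beta(m)).$$
By (7) and (12),
$$\mathbb E|\tilde H(v_1,Z_t)-\tilde H(v_K,Z_t)|\lesssim\mathbb EQ_K(v_K,Z_t)+\eta K\lesssim\eta K.$$

For $k\ge K$, (7) and the bound on $\|Q_k\|_\infty$ give $\sup_z|\tilde H(v_k,z)-\tilde H(v_{2k},z)|\lesssim k\sqrt\eta$. This difference is centered when $z$ is drawn independently of $(v_k,v_{2k})$. By (5), its expectation at $z=Z_t$ is $O(\sqrt\eta\,k^{1-a})$. The differences telescope to $\tilde H(0,Z_t)$, which has mean zero. So (13) gives $|\mathbb E\tilde H(v_1,Z_t)|\lesssim\eta K$.

Combining the two steps and taking the supremum over $W$ proves the proposition. ∎

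**Proof of Theorem 1.** The second moment is Lemma 6. Taking expectations in (9),
$$|\mathbb E\theta_t|\le(1-\mu\eta/2)|\mathbb E\theta_{t-1}|+\eta\,|\mathbb EH(\theta_{t-1},Z_t)|+C\eta^2.$$
Proposition 9 and recursion comparison give the bound $\eta_t^\nu$. Under geometric mixing, compare $\theta_{t-1}$ directly with $\theta_{t-k}$. Equations (7) and (5) give $|\mathbb EH(\theta_{t-1},Z_t)|\lesssim\eta k+\beta(k)$, and we take $k$ to be a large multiple of $\log(1/\eta)$. ∎

### C.2 Partial sums

**Lemma 10.** *Consider $J\ge m$ consecutive late times $s+1,\dots,s+J$ whose stepsizes are within a factor two of $\eta$. Then*
$$\mathbb E\max_{k\le J}\Big|\sum_{t=s+1}^{s+k}\Xi_t\Big|\lesssim J\eta K+\sqrt J\,\eta^\delta.$$

*Proof.* Let $m'\asymp m$ be twice the largest value of $m$ over these times. Proposition 9, together with (5) for $\psi_t$, gives $\mathbb E|\mathbb E(\Xi_t\mid\mathcal F_{t-m'})|\lesssim\eta K$. By (7), (5), (4) and Lemma 6,
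$$\mathbb E|\Xi_t|^2\lesssim\mathbb P\{\rho(0,Z_t)\le|\theta_{t-m}|+C\eta m\}+\eta\lesssim\sqrt\eta.$$
Along each residue class modulo $m'$, the terms $\Xi_t-\mathbb E(\Xi_t\mid\mathcal F_{t-m'})$ are martingale differences. By Doob's inequality, their total contribution is $O\big(m'(J\sqrt\eta/m')^{1/2}\big)$. This is $O(\sqrt J\eta^\delta)$ by (4). ∎

**Proof of Theorem 2.** Put $e_t=\theta_t/\eta_{t+1}$ and $r_t=\Xi_t+\Lambda_t-(\eta_{t+1}^{-1}-\eta_t^{-1})\theta_t$. Then (9) reads $e_t=(I-\eta_tA)e_{t-1}-\psi_t-r_t$. Summing gives
$$A\sum_{t\le k}\theta_{t-1}+\sum_{t\le k}\psi_t=e_0-e_k-\sum_{t\le k}r_t. \tag{14}$$
Apply Lemma 10 on dyadic time intervals, and Lemma 6 to the other terms of $r_t$. Since $\gamma\nu>1/2$,
$$\mathbb E\max_{k\le n}\Big|\sum_{t\le k}r_t\Big|\lesssim n^{1-\gamma\nu}+o(\sqrt n)+n^{1-\gamma}+n^{\gamma/2}=o(\sqrt n).$$

It remains to bound $\max_{k\le n}|e_k|$. Let $W_k=\sum_{t\le k}(\psi_t+r_t)$ and $P_{j,k}=\prod_{i=j+1}^k(I-\eta_iA)$. Summation by parts gives
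$$e_k=P_{0,k}(e_0-W_k)-\sum_{j=1}^k\eta_jP_{j,k}A\,(W_k-W_{j-1}).$$
The norms of the coefficients have a bounded sum. For fixed $\epsilon>0$, those with $k-j>\epsilon n$ sum to $o(1)$ uniformly in $k\le n$, because $n\eta_n\to\infty$. Hence
$$\max_{k\le n}|e_k|\lesssim1+\max_{j,k\le n,\ |k-j|\le\epsilon n+1}|W_k-W_j|+o(1)\max_{k\le n}|W_k|.$$
The process $W_{\lfloor n\cdot\rfloor}/\sqrt n$ has a continuous weak limit. Letting $n\to\infty$ and then $\epsilon\to0$ shows that $\max_{k\le n}|e_k|=o_{\mathbb P}(\sqrt n)$. The theorem now follows from (14) and the invariance principle. ∎

## D The ramp-and-plateau streams

Let $R_s$ be the indicator that a block ends at time $s$, and let $\mathcal H_s=\sigma(X_j,R_j:j\le s)$. Put $\lambda=1$ for the forward stream and $\lambda=0$ for the reversed stream, so that $\kappa=\tau-\frac12+\lambda\tau$.

### D.1 Verification of the assumptions

The marginal density is bounded, and $\bar g(q)=hq$ on $\Theta$. Conditionally on the block boundaries and the longer blocks, the singleton scores are independent with variance $\pi(1-\pi)$. Hence $\Omega\ge(1-4h)\pi(1-\pi)>0$.

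We verify mixing for the enlarged process $(X_t,R_t)$. Put $d_k=\mathbb P(L>k)$ and $d(z)=\sum_{k\ge1}d_kz^k$, so that $d(1)=\bar L-1\le4\varepsilon<1$. Let $u_n=\mathbb P(R_n=1\mid R_0=1)$, with $u_{-1}=0$. The renewal equation gives
$$\sum_{n\ge0}(u_n-u_{n-1})z^n=\frac1{1+d(z)}=\sum_{j\ge0}\{-d(z)\}^j.$$

In case (i), $d_k\lesssim k^{-a-1}$, and in particular $\mathbb EL^2<\infty$. If $j$ indices sum to more than $n$, one of them exceeds $n/j$. Therefore
$$|u_n-1/\bar L|\le\sum_{j\ge1}j(4\varepsilon)^{j-1}\sum_{k>n/j}d_k\lesssim n^{-a}.$$

Given $R_0=1$, the last boundary before $n$ is at $n-1-i$ with probability $u_{n-1-i}d_i$. In stationarity this probability is $d_i/\bar L$. That boundary determines the law of the process from time $n$ on. Splitting at $i=n/2$ shows that the two laws are within $O(n^{-a})$ in total variation. The stationary process has no boundary in $[0,k/2]$ with probability $O(k^{-a})$. Together these bounds give $\beta(k)\lesssim k^{-a}$.

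In case (ii), $d_k$ decays geometrically and $1/(1+d(z))$ is analytic on a disc of radius greater than one. The same argument then gives geometric mixing.

### D.2 Reduction to one block

Suppose $R_s=1$, and let $L$ be the length of the next block. Define
$$U_s=\sum_{t=s+1}^{s+L}\{\mathbf 1(X_t\le q_{t-1})-\mathbf 1(X_t\le0)\}-hLq_s.$$
The sum of $\Xi_t$ over this block is $U_s+O(\eta_sL^2)$. Only plateau observations contribute to the indicator differences. Moreover,
$$\varepsilon\int_{-1}^1\{\mathbf 1(x\le q)-\mathbf 1(x\le0)\}\,dx=\varepsilon q=h\bar Lq.$$
It follows that, on $\{R_s=1\}$, we have $\mathbb E(U_s\mid\mathcal H_s)=D_s(q_s)$, where
$$D_s(q)=\varepsilon\int_{-1}^1\frac1{T(x)}\sum_{t\in\rm plateau}\{\mathbf 1(x\le q_{t-1})-\mathbf 1(x\le q)\}\,dx. \tag{15}$$
In (15), the recursion starts from $q_s=q$ and processes a block of type $x$.

The variables $R_s\{U_s-D_s(q_s)\}$ are centered and orthogonal. Their second moments are at most a constant times
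$$\mathbb Eq_s^2+\mathbb E\int_{-1}^1T(x)\,\mathbf 1\{|x|\le|q_s|+2\eta_sT(x)\}\,dx.$$
For decreasing stepsizes this tends to zero by dominated convergence, since $T$ is integrable. The incomplete blocks at times $1$ and $n$ have bounded expected length, because $\mathbb EL^2<\infty$. Consequently,
$$\sum_{t\le n}\Xi_t=\sum_{1\le s<n}R_sD_s(q_s)+\mathcal M_n+O_{L^1}\Big(1+\sum_{s\le n}\eta_s\Big). \tag{16}$$
Here $\mathbb E\mathcal M_n=0$, and $\mathbb E\mathcal M_n^2=o(n)$ for decreasing stepsizes.

### D.3 The effect of one block

Write $\eta=\eta_s$. In case (i), put $\ell=\eta^{a/(a+1)}$ and $p=\min(a,1+2/a)$. In case (ii), put $\ell=\eta^{3/4}$ and $p=2$. In both cases $p>1$, and at late times $\eta T(x)\le2\ell$ for $|x|\ge\ell$.

**Lemma 11.** *At late times, uniformly in $q\in\Theta$,*
$$\big|D_s(q)-\varepsilon\kappa\eta\,T(|q|\vee\ell)\big|\lesssim\eta+\ell\min\{1,(\ell/|q|)^p\}.$$

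*Proof.* The integrand in (15) is bounded by one, and it vanishes unless $|x-q|\le2\eta T(x)$. If $|q|\le32\ell$, this condition forces $|x|\lesssim\ell$. Both terms on the left are then $O(\ell)$.

Now let $|q|>32\ell$, and write $T=T(q)$. A contributing point with $|x|<|q|/2$ satisfies $\eta T(x)\ge|q|/4$. In case (i), such points have measure $O((\eta/|q|)^a)=O(\ell(\ell/|q|)^a)$. In case (ii), they have measure $O(\eta)$.

All other contributing points have $T(x)\le4T$, so they lie in the interval $|x-q|\le8\eta T\le|q|/2$. On this interval $T(x)\asymp T$, and
$$|T(x)-T|+\eta T^2\lesssim w,\qquad\text{where } w=1+\eta T^2/|q|\text{ in case (i) and } w=1\text{ in case (ii)}.$$
If $|q|>1/4$, then $T$ is bounded, so this interval and the main term both contribute $O(\eta)$. We may therefore assume $|q|\le1/4$, in which case the projection is inactive.

Put $y=(x-q)/(\eta T)$, and let $\operatorname{clip}$ denote projection onto $[\tau-1,\tau]$. The threshold enters the plateau at $q+\lambda\tau\eta T+O(\eta w)$. It then moves toward $x$, in steps $\tau\eta_t$ from below or $(1-\tau)\eta_t$ from above. After reaching $x$, it stays within $\eta$ of $x$. Its displacement over the plateau is therefore
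$$\eta T\operatorname{clip}(y-\lambda\tau)+O(\eta w).$$
By the recursion, the same displacement equals $-\eta\sum_{t\in\rm plateau}\{\mathbf 1(x\le q_{t-1})-\tau\}+O(\eta^2T^2)$. So the integrand in (15) equals
$$\tau-\mathbf 1(y\le0)-\operatorname{clip}(y-\lambda\tau)+O(w/T).$$

Integrate over $|y|\le8$, using $dx=\eta T\,dy$ and the identities
$$\int\{\tau-\mathbf 1(y\le0)-\operatorname{clip}(y)\}\,dy=\frac{\tau^2-(1-\tau)^2}2=\tau-\frac12,$$
$$\int\{\operatorname{clip}(y)-\operatorname{clip}(y-\lambda\tau)\}\,dy=\lambda\tau.$$
The interval thus contributes $\varepsilon\kappa\eta T+O(\eta w)$ to $D_s(q)$. In case (i), $\eta w\lesssim\eta+\ell(\ell/|q|)^{1+2/a}$, and in case (ii), $\eta w=\eta$. ∎

We have $\ell\gtrsim\eta K$, where in case (ii) we apply Assumption 1 with $a=2$. Proposition 8 therefore gives
$$\mathbb P(|q_s|\le r)\lesssim r/\sqrt\eta\qquad(r\ge\ell). \tag{17}$$
Summing over dyadic shells and using $p>1$, the error in Lemma 11 at $q=q_s$ has expectation $O(\eta+\ell^2/\sqrt\eta)$. Define
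$$G_n=\sum_{s<n}R_s\eta_sT(|q_s|\vee\ell_s),\qquad\mathcal E_n=\sum_{s\le n}\big(\eta_s+\ell_s^2/\sqrt{\eta_s}\big),$$
where the sums run over late times. Up to a contribution from earlier times that is bounded in $n$, (16) becomes
$$\sum_{t\le n}\Xi_t=\varepsilon\kappa G_n+\mathcal M_n+O_{L^1}(\mathcal E_n). \tag{18}$$
In case (i), $\ell^2/\sqrt\eta=\eta^{(3a-1)/(2a+2)}$, and this exponent exceeds $\nu$ by $(a-1)^2/\{2a(a+1)\}$. In case (ii), $\ell^2/\sqrt\eta=\eta$. Thus $\mathcal E_n=o(nb_n)$ in both cases.

### D.4 A law of large numbers

**Lemma 12.** *Let $C_T=\mathbb E|\sigma\mathsf N|^{-1/a}$ in case (i), and $C_T=1/2$ in case (ii). Then $G_n/(nb_n)\to C_T/\bar L$ in $L^1$. For constant stepsizes, the limit is taken as $n\to\infty$ and then $\eta\to0$.*

*Proof.* The quantity $G_n/(nb_n)$ is a weighted average, with weights proportional to the summands of $b_n$. We first show that, for bounded Lipschitz $f$, the same weighted average of $R_sf(q_s/\sqrt{\eta_s})$ converges in $L^1$ to $\mathbb Ef(\sigma\mathsf N)/\bar L$.

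Fix $\Gamma>0$, put $J=\lceil\Gamma/\eta\rceil$, and unroll (9) over the $J$ steps ending at $s$. The initial term has $L^1$ norm $O(e^{-h\Gamma}\sqrt\eta)$. The weights $\eta_j\prod_{i=j+1}^s(1-h\eta_i)$ are increasing in $j$, and they equal $\eta\{e^{-h\eta(s-j)}+o(1)\}$ uniformly. Lemma 10 and summation by parts show that the $\Xi_j$ contribute $o(\sqrt\eta)$ in $L^1$. The same holds for the $\Lambda_j$, and for the last $m$ scores by (4). Therefore
$$\mathbb E\big|q_s/\sqrt\eta-V_s\big|\lesssim e^{-h\Gamma}+o(1),\qquad V_s=-\sqrt\eta\sum_{i=m}^{J-1}e^{-h\eta i}\psi_{s-i}.$$

By the invariance principle and summation by parts, $V_s\Rightarrow N(0,\sigma^2(1-e^{-2h\Gamma}))$. Since $m\to\infty$, mixing gives $\mathbb E\{R_sf(V_s)\}=\mathbb Ef(V_s)/\bar L+o(1)$. For $s\le n$, the bounded variables $R_sf(V_s)$ depend on windows of length $o(n)$. By mixing, the variance of their weighted average tends to zero. Letting $\Gamma\to\infty$ proves the claim.

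In case (i), take $f_M(x)=\min(|x|^{-1/a},M)$. Summing (17) over the dyadic shells in $|q|\le M^{-a}\sqrt\eta$ gives
$$\mathbb E\big|\eta^{1/(2a)}T(|q_s|\vee\ell)-f_M(q_s/\sqrt\eta)\big|\lesssim M^{1-a}+o(1).$$
Letting $M\to\infty$ proves the lemma in this case.

In case (ii), Lemma 6 and (17) show that $|q_s|/\sqrt\eta$ is bounded away from zero and infinity in probability. So the bounded ratio $T(|q_s|\vee\ell)/\log(1/\eta)$ tends to $1/2$ in $L^1$. The claim with $f\equiv1$ completes the proof. ∎

### D.5 Proof of Theorem 3

The assumptions were verified in Section D.1. Substitute (18) into (14), with $A=h$, and use $\varepsilon/h=\bar L$. Up to terms bounded in $n$,
$$n\bar q_n=-\frac1h\sum_{t\le n}\psi_t-\kappa\bar LG_n+\frac{\mathcal B_n-\mathcal M_n}h+O_{L^1}(\mathcal E_n), \tag{19}$$
where
$$\mathcal B_n=\frac{q_0}{\eta_1}-\frac{q_n}{\eta_{n+1}}+\sum_{t\le n}(\eta_{t+1}^{-1}-\eta_t^{-1})q_t.$$

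For constant stepsizes, $\mathcal B_n$ is bounded in $n$. For decreasing stepsizes, Theorem 1 gives $|\mathbb E\mathcal B_n|\lesssim n^{\gamma/(2a)}$ in case (i) and $|\mathbb E\mathcal B_n|\lesssim\log^2n$ in case (ii). Both bounds are $o(nb_n)$. Taking expectations in (19) and applying Lemma 12 proves the two statements about the mean, with $B=\kappa C_T$.

For decreasing stepsizes, Lemma 6 also gives $\mathbb E|\mathcal B_n|\lesssim n^{\gamma/2}=o(\sqrt n)$. Since $\mathcal M_n=o_{\mathbb P}(\sqrt n)$ and $\mathcal E_n=o(nb_n)$, (19) and Lemma 12 give (3).

Finally, if $\kappa=0$, then $G_n$ drops out of (19). In case (i), $\mathcal E_n=o(\sqrt n)$ whenever $\gamma>1/2$ and $\gamma(3a-1)/(2a+2)>1/2$, that is, whenever $\gamma>\gamma_a'$. This proves the last assertion. ∎
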